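# The Generalization Error of AdaBoost as a Function of Its Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of AdaBoost is at most $Z=\prod_t\sqrt{1-4\gamma_t^2}$, where $\gamma_1,\dots,\gamma_T$ are the edges of its weak hypotheses. We find the corresponding formula for the generalization error. It is an explicit function $\mathcal E$ of the edges, the sample size $n$ and the VC-dimension $d$, and it needs no uniform advantage and no minimum number of rounds. For $d\gtrsim\ln n$ and every sequence of edges between $\ln(n)/\sqrt n$ and $\ln^{-3/2}n$, the worst-case error is $\Theta(\mathcal E)$. For edges up to a constant, our bounds differ by at most an additive $O(d\ln^4(n)/n)$, and for finite hypothesis classes we obtain matching bounds in that whole range. In particular, stopping when the training bound reaches the statistical error costs a tight $\ln\ln$ factor, which doubling the number of rounds removes.

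## 1 Introduction

A weak learner receives a weighted sample and returns a hypothesis from a class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ with weighted error $1/2-\gamma$, for some *edge* $\gamma>0$. Kearns and Valiant [13] asked whether such a learner can be made arbitrarily accurate, and Schapire [20] showed that it can. AdaBoost (Algorithm 1), due to Freund and Schapire [5], is named for its ability to adapt to whatever edges it meets. After $T$ rounds with edges $\gamma_1,\dots,\gamma_T$, its training error is at most
$$Z=\prod_{t=1}^T\sqrt{1-4\gamma_t^2}.$$

The generalization error has been determined only in a non-adaptive setting. Suppose that $\mathcal H$ has VC-dimension $d$, every edge is at least $\gamma$, and $T\ge\ln(n)/\gamma^2$. Høgsgaard [10] recently proved that the error is then $O(d\ln(n\gamma^2/d)/(n\gamma^2))$, matching the lower bound of [12]. This does not cover a run that is stopped early, and it measures a run with varying edges by the smallest one.

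In this paper we treat arbitrary edges and stopping times. Let $\alpha_t$ be AdaBoost's weights and let $\Lambda=\ln(1/Z)$. For $v>0$, let $M(v)$ be the unique positive solution $m$ of
$$m=\sum_{t=1}^T\ln\Big(1+\alpha_t\sqrt{m/v}\Big).\tag{1}$$
One can read $M(v)$ as the effective number of voters when the vote may be perturbed by noise of variance $v$. Define
$$\mathcal E=\inf_{0<\eta<1}\Big\{Z^\eta+\frac dn\,M(v_\eta)\Big\},\qquad v_\eta=\frac{1-\eta}{\eta}\,\Lambda.\tag{2}$$
We prove the following (see Theorems 4 and 6 for formal statements).

> With probability at least $1-\delta$, every run of AdaBoost, stopped at any time, has error $O\big(\mathcal E+(d\ln^4n+\ln(1/\delta))/n\big)$. Conversely, let $d\gtrsim\ln n$. Every sequence of edges between $\ln(n)/\sqrt n$ and a small constant is realized, up to $O(\ln(n)/n)$ per edge, by a run with error $\Omega(\mathcal E)$.

The term $d\ln^4(n)/n$ can be dropped if all edges are at most $\ln^{-3/2}n$. By [10], it can also be dropped if $Z\le n^{-2}$ and the edges are at most $1/4$. For short runs with larger edges we do not close this additive gap, except for finite classes (Theorem 9). As in [12], the weak learner in the lower bound is adversarial.

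We give three consequences, verified in Appendix A. Assume that the edges are at most $1/4$, and put
$$\bar\gamma=\frac{\sum_t\gamma_t^2}{\sum_t\gamma_t},\qquad \varepsilon_0=\frac{d}{n\bar\gamma^2},\qquad L_0=\ln\frac1{\varepsilon_0},$$
where we suppose $L_0\ge2$.

1. **Long runs.** If $Z\le\varepsilon_0^2$, then $\mathcal E=\Theta(\varepsilon_0L_0)$. So $\bar\gamma$ is the advantage that governs generalization, and in the worst case a long run overfits exactly as fast as $\bar\gamma$ decays. For $\gamma_t\propto t^{-a}$ with $0<a<1/2$, $\varepsilon_0$ grows like $T^{2a}$.

2. **The learning curve for equal edges.** For every $T$,
$$\mathcal E=\Theta\Big(\inf_{0<\eta<1}\Big\{Z^\eta+\frac{dT}{n}\ln\frac1{1-\eta}\Big\}\Big).\tag{3}$$
When $Z=\varepsilon_0$, this is $\Theta(\varepsilon_0L_0\ln L_0)$. After twice as many rounds it is $\Theta(\varepsilon_0L_0)$.

3. **Improvement after zero training error.** Let the edges be equal, with $d$ and $1/\gamma$ polylogarithmic in $n$. From the first round with $Z<1/n$, the training error is zero. Doubling the number of rounds still lowers $\mathcal E$ by a factor $\Theta(\ln\ln n)$. This is a worst-case counterpart of the experiments in [21].

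**Algorithm 1 (AdaBoost).** The input is $(x_1,y_1),\dots,(x_n,y_n)$, and $D_1$ is uniform. For $t=1,\dots,T$:

1. Obtain $h_t\in\mathcal H$, with edge $\gamma_t=\frac12\sum_iD_t(i)y_ih_t(x_i)\in(0,\frac12)$.
2. Set $\alpha_t=\frac12\ln\frac{1+2\gamma_t}{1-2\gamma_t}$.
3. Set $D_{t+1}(i)\propto D_t(i)e^{-\alpha_ty_ih_t(x_i)}$.

Return $H=\operatorname{sign}(\sum_t\alpha_th_t)$.

## 2 Related Work

Freund and Schapire [5] bounded the error of AdaBoost by counting the votes of $T$ hypotheses. Margin bounds, which do not depend on $T$, began with [21] and were sharpened in [2, 6, 11]. Tight forms are due to Larsen and Schalburg [17] for finite classes, and to Høgsgaard [10] for VC classes with zero margin loss. Koltchinskii, Panchenko and Lozano [15] and Koltchinskii and Panchenko [14] combined the two approaches, counting the heavy voters and treating the light ones by margins. Their approximate dimension is the closest precursor of $M$. These bounds lose logarithmic factors on runs that stop early. For equal edges and $Z=\varepsilon_0$, the best earlier bound we know of is of order $\varepsilon_0L_0^2$.

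Our upper bound combines Maurey's random sparsification [19] with chaining [4]. Following [10], we use a small auxiliary sample consisting only of errors, though we use it to define nets rather than to count subsets. Carrying a variance estimate along with a sparsified vote goes back to [14].

The lower bounds of [8, 12] use random hypotheses that are slightly biased against unseen points, and so does ours. Two further ingredients are needed here. The sparsity of each hypothesis is matched to its weight, and a small control set forces the prescribed edges. Eisenstat and Angluin [3] used sparse random sets to obtain a related logarithm for the VC-dimension of unions. Other boosting algorithms achieve the optimal rate $d/(n\gamma^2)$ under a uniform advantage [16].

## 3 Setup and Notation

Let $P$ be a distribution on $\mathcal X\times\{-1,+1\}$, let $S=(z_1,\dots,z_n)\sim P^n$, and let $\mathcal L_P(H)$ be the error probability of $H$. We regard $h\in\mathcal H$ as the function $z=(x,y)\mapsto yh(x)$, which does not change the VC-dimension. Then $F=\sum_t\alpha_th_t$, with all $\alpha_t>0$, is the unnormalized margin. We write
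$$\mathcal L_P^0(F)=P(F\le0),\qquad Z_S(F)=\frac1n\sum_{i=1}^ne^{-F(z_i)},\qquad R=\sum_t\alpha_t .$$
Throughout, $n\ge d\ge1$ and $\ell=\max\{1,\ln(n/d)\}$. The letters $c,C$ denote positive universal constants that may change from line to line. We make the usual measurability assumptions.

Besides Sauer's lemma, we use the *$\varepsilon$-net theorem* [1, 9]. For a set family of VC-dimension at most $k$ and $\varepsilon\le1/4$, an i.i.d. sample of size at least $C(k/\varepsilon)\ln(1/\varepsilon)$ meets every member of measure at least $\varepsilon$, with probability at least $0.9$.

Since $\tanh\alpha_t=2\gamma_t$, we have $\Lambda=\sum_t\ln\cosh\alpha_t$. Also
$$\tfrac13\min\{\alpha,\alpha^2\}\le\ln\cosh\alpha\le\tfrac12\alpha^2.\tag{4}$$
We write $M_\alpha$ when the weights need to be shown. The next lemma is proved in Appendix A.

**Lemma 1 (Properties of $M$).** Let $V=\sum_t\min\{\alpha_t,\alpha_t^2\}$.

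(a) The right side of (1) is at most $m$ for $m\ge M(v)$, and at least $m$ for $m\le M(v)$.

(b) For $r\ge1$, $M(v)\le M(v/r)\le rM(v)$. For $s>0$, $M_{s\alpha}(v)=M_\alpha(v/s^2)$.

(c) $R\le2\sqrt{vM(v)}+\sqrt{2VM(v)}+V$.

(d) If all $\alpha_t\le a\le1$, then
$$\frac{2\eta\Lambda}{5a^2}\le\frac{\eta R^2}{10\Lambda}\le M(v_\eta)\le\frac{\eta R^2}{(1-\eta)\Lambda}.$$

## 4 Upper Bound on the Generalization Error of AdaBoost

The upper bound follows from a bound for all voting classifiers in terms of their exponential loss. We prove that bound in Section 5.

**Theorem 2 (Exponential-loss bound).** Let $\mathcal H$ have VC-dimension at most $d$. With probability at least $1-\delta$, every $F=\sum_t\alpha_th_t$ and every $\theta\in[1,\ell]$ satisfy
$$\mathcal L_P^0(F)\le C\left(e^\theta Z_S(F)+\frac dn\Big(M_\alpha(\theta)+\frac{R^2}{\ell}+\ell^4\Big)+\frac{\ln(1/\delta)}n\right).$$

We also need the identity behind the training-error bound.

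**Lemma 3 ([5]).** In Algorithm 1, let $F_t=\sum_{r\le t}\alpha_rh_r$ and $\Lambda_t=\sum_{r\le t}\ln\cosh\alpha_r$. Then $Z_S(F_t)=e^{-\Lambda_t}$ and $D_{t+1}(i)=e^{\Lambda_t-F_t(z_i)}/n$.

**Theorem 4 (Upper bound).** Let $\mathcal H$ have VC-dimension at most $d$. With probability at least $1-\delta$, simultaneously for all weak learners and all $T$, the output of AdaBoost satisfies
$$\mathcal L_P(H)\le C\left(\mathcal E+\frac{d\ell^4+\ln(1/\delta)}n\right),$$
where $\mathcal E$ is computed from the edges of the run.

*Proof.* Fix $\eta$ in (2) and put $L=\eta\Lambda$. If $L\le2$, then $Z^\eta\ge e^{-2}$ and there is nothing to prove. Otherwise decrease $\eta$ so that $L$ becomes $\min\{L-1,\ell\}$. This does not increase $M(v_\eta)$, and it replaces $Z^\eta$ by at most $eZ^\eta+d/n$. We may therefore assume $1\le L\le\ell$ and $\Lambda-L\ge1$.

Let $\theta=\min\{L,\Lambda-L\}\in[1,\ell]$ and $s=(L+\theta)/\Lambda\le1$. We apply Theorem 2 to $sF_T$, noting that $\mathcal L_P(H)\le\mathcal L^0_P(sF_T)$. By Jensen's inequality and Lemma 3,
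$$e^\theta Z_S(sF_T)\le e^\theta Z^s=Z^\eta.$$
We have $v_\eta=(\Lambda-L)\Lambda/L$. If $\theta=\Lambda-L$, then $\theta/s^2=\theta\ge v_\eta/2$. If $\theta=L$, then $\theta/s^2=\Lambda^2/(4L)\ge v_\eta/4$. So Lemma 1(b) gives $M_{s\alpha}(\theta)\le4M_\alpha(v_\eta)$.

Finally, by (4), the weights $s\alpha$ have $V\le3s\Lambda\le6\ell$. Lemma 1(c), applied to $s\alpha$ with $v=\theta$, gives $(sR)^2/\ell\le C(M_\alpha(v_\eta)+\ell)$. ∎

## 5 Exponential-Loss Generalization Bound for Voting Classifiers

We show that half of the errors of $F$ lie in a set that has a short description and contains few training points. The set is a sublevel set of a random sparsification of $F$.

Describing a voter exactly costs about $d\ell$ bits, which is too much. We instead approximate it only on the errors of $F$, to an accuracy that depends on its weight. The approximation may be poor on the training points. To compensate, we add to each random increment its own square, which keeps the exponential loss under control at every point.

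**Lemma 5 (Covering the errors).** Let $\Omega$ be a set of $2n$ indexed examples, let $0<v\le\ell$, and let $m\ge256\ell^4$. There is a family $\mathcal A_{m,v}$ of at most $e^{Cdm}$ subsets of $\Omega$ with the following property. Let $F=\sum_t\alpha_th_t$ satisfy $M_\alpha(v)\le m$ and $R^2\le m\ell$. Let $S\subseteq\Omega$ and $\emptyset\ne B\subseteq\{z\in\Omega:F(z)\le0\}$. Then some $A\in\mathcal A_{m,v}$ satisfies
$$|A\cap B|\ge\frac{|B|}2,\qquad |A\cap S|\le4e^{800+801v}\sum_{z\in S}e^{-F(z)}.$$

*Proof.* **Nets on the errors.** Let $J=\lceil\log_2\ell\rceil+1$, so that $2\ell\le2^J\le4\ell$. The disagreement sets of pairs of hypotheses have VC-dimension $O(d)$. For $1\le k\le J$, the $\varepsilon$-net theorem therefore gives $X_k\subseteq B$, of size at most $Cdk4^k$, such that hypotheses agreeing on $X_k$ disagree on at most $4^{-k}|B|$ points of $B$.

For $q\ge d$, there are at most $e^{Cq\ell}$ subsets of $\Omega$ of size at most $q$. Since $\sum_{k\le J}k4^k\le C\ell^3$, the sets $X_1,\dots,X_J$ can be described with $O(d\ell^4)$ bits.

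Fix an ordering of the restrictions of $\mathcal H$ to $\Omega$. Let $h^{(k)}$ be the first one that agrees with $h$ on $X_k$. Put $h^{(0)}=0$, $h^{(J+1)}=h$ and $\Delta_kh=h^{(k)}-h^{(k-1)}$. For $1\le k\le J+1$,
$$|\Delta_kh|\le2,\qquad \frac1{|B|}\sum_{z\in B}\Delta_kh(z)^2\le20\cdot4^{-k}.\tag{5}$$
Given the nets, Sauer's lemma lets us describe $h^{(k)}$ or $\Delta_kh$ with $O(dk)$ bits when $k\le J$, and $\Delta_{J+1}h$ with $O(d\ell)$ bits.

**Sparsification.** Put $\lambda=\sqrt{v/m}$ and $\varphi_t=\ln(1+\alpha_t/\lambda)$. By Lemma 1(a), $\sum_t\varphi_t\le m$. Also $\min\{1,\alpha_t/\lambda\}\le2\varphi_t$.

Let $k_t$ be the least $k\in\{0,\dots,J\}$ with $\alpha_t\le2^k\lambda$, or $J$ if there is none. Call $t$ *heavy* if $k_t\ge1$, that is, if $\alpha_t>\lambda$. There are at most $2m$ heavy indices, and $k_t\le C\varphi_t$. Moreover,
$$2^{-k_t}\alpha_t/\lambda\le\min\{1,\alpha_t/\lambda\}\qquad\text{whenever }k_t<J.\tag{6}$$
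We have the decomposition
$$F=\sum_{t\text{ heavy}}\alpha_th_t^{(k_t)}+\sum_t\sum_{k=k_t+1}^{J+1}\alpha_t\Delta_kh_t.$$

Let $\lambda_k=2^k\lambda$ for $k\le J$, and let $\lambda_{J+1}=\sqrt{\ell^3/m}$. All of these are at most $1/4$, so the functions $u_{t,k}=\lambda_k\Delta_kh_t$ are bounded by $1/2$. Independently, let $j_t$ be an unbiased random rounding of $\alpha_t/\lambda$ to an adjacent integer, and let $\xi_{t,k}$ be Poisson with mean $\alpha_t/\lambda_k$. Define
$$G=\sum_{t\text{ heavy}}\lambda j_th_t^{(k_t)}+\sum_t\sum_{k=k_t+1}^{J+1}\xi_{t,k}\big(u_{t,k}+u_{t,k}^2\big),\qquad A=\{z\in\Omega:G(z)\le800(1+v)\}.$$
We show that each of the following three events has probability at least $3/4$.

**$A$ contains few points of $S$.** For $|u|\le1/2$ we have $e^{-u-u^2}\le1-u$. So a Poisson variable $\xi$ with mean $\mu$ satisfies
$$\mathbb E\,e^{-\xi(u+u^2)}=\exp\big(\mu(e^{-u-u^2}-1)\big)\le e^{-\mu u}.$$
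By Hoeffding's lemma, each rounding contributes an extra factor of at most $e^{\lambda^2/8}$. Hence $\mathbb E\,e^{-G(z)}\le e^{v-F(z)}$ for every $z\in\Omega$. It follows that $\mathbb E|A\cap S|\le e^{800+801v}\sum_{z\in S}e^{-F(z)}$, and Markov's inequality applies.

**$A$ contains half of $B$.** Let $W(z)=\sum_t\sum_{k>k_t}\alpha_t\lambda_k\Delta_kh_t(z)^2$. The difference $G(z)-F(z)$ is the sum of a centered variable of variance at most $v+W(z)$ and a nonnegative variable of mean $W(z)$. By (5) and (6),
$$\frac1{|B|}\sum_{z\in B}W(z)\le20\lambda^2\sum_t2\varphi_t+20R\lambda_{J+1}4^{-J-1}\le40v+2,$$
where we used $R\lambda_{J+1}\le\ell^2$. So the average of $\mathbb E|G-F|$ over $B$ is at most $\sqrt{41v+2}+40v+2\le100(1+v)$. Since $F\le0$ on $B$, we get $\mathbb E|B\setminus A|\le|B|/8$, and Markov's inequality applies again.

**$A$ has a short description.** We describe $G$ by the nets, followed by a list of its terms in a self-delimiting code. The term $(t,k)$ is listed $\xi_{t,k}$ times, and the indices $t$ are not recorded.

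A heavy term is specified by $k_t$, $j_t$ and $h_t^{(k_t)}$, using $O(d\varphi_t)$ bits. By (6), the terms $(t,k)$ with $k\le J$ have expected total length at most
$$Cd\sum_t\sum_{k_t<k\le J}\frac{k\alpha_t}{2^k\lambda}\le Cd\sum_t(k_t+1)\min\{1,\alpha_t/\lambda\}\le Cdm.$$
The expected number of terms with $k=J+1$ is $R/\lambda_{J+1}\le m/\ell$, and each takes $O(d\ell)$ bits. So the expected length is $O(dm)$, and with probability at least $3/4$ the length is at most $Cdm$.

Let $\mathcal A_{m,v}$ consist of all sets with a description of this length. The family depends only on $\mathcal H,\Omega,m,v$, and some outcome satisfies all three events. ∎

*Proof of Theorem 2.* Let $S'$ be an independent sample of size $n$. Pair its points with those of $S$, and condition on the unordered pairs, whose union is $\Omega$. Each pair is then split uniformly and independently between $S$ and $S'$. Since $e^{1/4}+e^{-1/2}\le2$, every fixed $A\subseteq\Omega$ satisfies
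$$\mathbb E\exp\big(\tfrac14|A\cap S'|-\tfrac12|A\cap S|\big)\le1.$$
Take a union bound over the integers $m\ge256\ell^4$, the values $v=j/801$ with integer $1\le j\le\ell$, and the sets $A\in\mathcal A_{m,v}$. With probability at least $1-\delta/2$, all of them satisfy
$$|A\cap S'|\le2|A\cap S|+Cdm+4\ln(2/\delta).\tag{7}$$

Suppose that for the sample $S$ some pair $(F,\theta)$ violates the theorem. Fix such a pair, and let $B=\{z\in S':F(z)\le0\}$. We have $n\mathcal L^0_P(F)\ge8$, so by Chebyshev's inequality $|B|\ge n\mathcal L_P^0(F)/2$ with probability at least $1/2$ over $S'$.

In that case apply Lemma 5 with $v=\lfloor\theta\rfloor/801$ and $m=\lceil M_\alpha(v)+R^2/\ell+256\ell^4\rceil$. It yields $A\in\mathcal A_{m,v}$ with
$$|A\cap S'|\ge\tfrac14n\mathcal L^0_P(F),\qquad |A\cap S|\le Ce^\theta nZ_S(F).$$
By Lemma 1(b), $M_\alpha(v)\le CM_\alpha(\theta)$. So $A$ violates (7) if the constant in the theorem is large enough. The theorem therefore fails with probability at most $2\cdot\delta/2$. ∎

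## 6 Lower Bound on the Generalization Error of AdaBoost

In this section the weak learner may choose $h_t$ as a function of the sample and the round.

**Theorem 6 (Lower bound).** There are universal constants $c,C>0$ such that the following holds. Let $n\ge C$, $C\ln n\le d\le n$ and $T\ge1$, and let $\gamma_1,\dots,\gamma_T\in[\ln(n)/\sqrt n,\,c]$ be arbitrary. There are a class $\mathcal H$ of VC-dimension at most $d$ and a distribution $P$ such that, with probability at least $1/2$ over $S$, some run of AdaBoost on $S$ has edges $\hat\gamma_t\in[\gamma_t,\gamma_t+C\ln(n)/n]$ and
$$\mathcal L_P(H)\ge c\,\mathcal E(\gamma_1,\dots,\gamma_T).$$

Hats denote the quantities of the actual run. Since $\alpha_t\le\hat\alpha_t\le2\alpha_t$ and $M$ is increasing in the weights, Lemma 1(b) gives $\mathcal E(\hat\gamma)\le4\mathcal E(\gamma)$. So the lower bound also holds in terms of the actual edges.

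All labels will be $+1$. The domain has two parts: a control set, used to produce the prescribed edges, and a set on which the final vote errs.

### 6.1 Prescribing the edges

Let $N$ be the largest integer with $2^{-N}\ge C_0\ln(n)/n$, for a large constant $C_0$. The *control set* consists of $N$ blocks of $2000$ points and has total mass at least $1/2$. Block $k<N$ has a share $2^{-k}$ of this mass, and block $N$ has a share $2^{1-N}$. Points in the same block have equal mass.

Call $S$ *regular* if the number of copies of every control point is within $5\%$ of its mean. By Chernoff's bound, this has probability at least $0.9$.

**Lemma 7 (Steering).** Let $S$ be regular and let all $\gamma_t\le0.01$. As long as $D_t$ gives weight at most $0.1$ to the points outside the control set, the following holds. Whatever values $h_t$ takes outside the control set, its values on the control set can be chosen so that $\hat\gamma_t\in[\gamma_t,\gamma_t+C\ln(n)/n]$.

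*Proof.* The weight of a point is the total weight of its copies. We maintain two invariants, both true for $D_1$.

- (i) Within a block, any two weights differ by a factor of at most $4$.
- (ii) For $0\le k<N$, the ratio $w_k=2^kD_t(\text{blocks}>k)/D_t(\text{control set})$ lies in $[3/4,5/4]$.

The *correlation* on a set is the $D_t$-weighted average of $h_t$ over that set. In each block we set $h_t=-1$ on some number of the lightest points and $h_t=+1$ on the rest. By (i), as this number grows, the correlation on the block runs from $1$ to $-1$ in steps of at most $0.004$.

We set the blocks in order. Once blocks $1,\dots,k$ are set, let $\rho_k$ be the correlation on the remaining blocks that would give edge exactly $\gamma_t$. Then $|\rho_0|\le0.12/0.9<0.14$. If block $k<N$ is given correlation $\chi$, then
$$\rho_k=\rho_{k-1}+r_k(\rho_{k-1}-\chi),\qquad r_k=\frac{2w_{k-1}-w_k}{w_k}\in\Big[\frac15,\frac73\Big].$$
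Provided $|\rho_{k-1}-\rho_0|\le0.02$, the available values of $\rho_k$ sweep the interval $\rho_{k-1}\pm0.1$ in steps smaller than $0.01$. So we can arrange inductively that $\rho_k-\rho_0\in[0.01,0.02]$ if $w_k\ge1$, and $\rho_k-\rho_0\in[-0.02,-0.01]$ otherwise. We give block $N$ a correlation in $[\rho_{N-1},\rho_{N-1}+0.004]$. By (ii), this block has weight $O(\ln(n)/n)$, so the edge is as claimed.

It remains to check the invariants after the update. Relative weights change by a factor of at most $e^{2\hat\alpha_t}\le1.1$. Within a block the lighter points gain, so (i) is preserved.

Up to a common factor, the weight of a set with correlation $\chi$ is multiplied by $1-\chi\tanh\hat\alpha_t$. The actual correlation on the blocks after $k$ lies in $[\rho_k,\rho_k+0.004]$. So for $k\ge1$, the ratio $w_k$ decreases if $w_k\ge1$ and increases otherwise, in each case by a factor of at most $1.1$. This preserves (ii). ∎

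### 6.2 Sparse hypotheses

The next lemma supplies the logarithm in (1): a sparse hypothesis can carry a larger bias than a dense one, at the same VC-dimension. Its proof follows known arguments for random polytopes [7, 18].

**Lemma 8 (Sparse families).** Let $|U|\le n$ and $0<p\le1/16$, and let $k\ge C\ln n$ be an integer. There is a family $\mathcal M_p$ of subsets of $U$, of VC-dimension less than $24k$, with the following property. If $\pi\in[p/2,3p/2]^U$ satisfies
$$\sum_{z\in U}\frac{(\pi_z-p)^2}{p}\le k\ln\frac1p,$$
then there is a random set $A\in\mathcal M_p$ with $\mathbb P(z\in A)=\pi_z$ for all $z$.

*Proof.* Let $Q_\pi$ be the product measure on subsets of $U$ with marginals $\pi$, and let $Q_p$ be the one with all marginals $p$. Fix a nonzero $y\in\mathbb R^U$ and let $X=\langle y,\mathbf 1_A-\pi\rangle$.

Under $Q_\pi$, the variable $X$ is centered. As $\pi_z(1-\pi_z)\ge p/4$, it satisfies $\mathbb EX^4\le(3+4/p)(\mathbb EX^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
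$$Q_\pi(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac p{20}.$$
The second moment of $dQ_\pi/dQ_p$ under $Q_p$ is $\prod_z\big(1+\frac{(\pi_z-p)^2}{p(1-p)}\big)$. Cauchy–Schwarz therefore gives
$$Q_p(X\ge0)\ge\Big(\frac p{20}\Big)^2\exp\Big(-2\sum_z\frac{(\pi_z-p)^2}p\Big)\ge p^{3k}.\tag{8}$$

Let $\mathcal M_p$ consist of $\lfloor p^{-5k}\rfloor$ independent draws from $Q_p$. Halfspaces in $\mathbb R^U$ have VC-dimension at most $n+1$. By (8) and the $\varepsilon$-net theorem, with probability at least $0.9$ the indicator vectors of $\mathcal M_p$ meet every closed halfspace that contains an admissible $\pi$. By the separation theorem, every admissible $\pi$ is then in their convex hull.

Now fix a set of $24k$ points. One draw contains at least half of it with probability at most $2^{24k}p^{12k}\le p^{6k}$. Shattering the set requires at least $r=2^{24k-1}$ such draws. So some set of this size is shattered with probability at most $n^{24k}(p^{-5k}p^{6k})^r<0.1$. ∎

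### 6.3 Proof of Theorem 6

Dividing $d$ by a constant changes $\mathcal E$ by at most that constant. So it suffices to construct a class of VC-dimension $O(d)$, and we may assume that $n/d$ exceeds any given constant. We first fix a large constant $K$, and then take $a=\max_t\alpha_t$ and $d/n$ small in terms of $K$.

Let $\kappa=C\ln(n)/n$ be the bound on $\hat\alpha_t-\alpha_t$ provided by Lemma 7. Since $\gamma_t\ge\ln(n)/\sqrt n$, (4) gives
$$\kappa\le C\alpha_t^2/\ln n,\qquad T\kappa\le C\Lambda/\ln n.\tag{9}$$
If the first $t$ rounds have been steered, then $\hat\Lambda_t\le\Lambda_t+t\kappa$ and $|\hat F_t-F_t|\le t\kappa$. Here $F_t=\sum_{r\le t}\alpha_rh_r$ uses the prescribed weights.

Let $\eta_0$ be the least $\eta\in(0,1)$ with $\frac dnM(v_\eta)\ge Z^\eta$, or $1$ if there is none. Put $L=\max\{1,\eta_0\Lambda\}$. Then $\mathcal E\le2Z^{\eta_0}\le2e\cdot e^{-L}$, so we must produce error $\Omega(e^{-L})$. By Lemma 1(d), $M(v_\eta)\ge1$ whenever $\eta\Lambda\ge1$. Hence $L\le\ln n$.

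**Case 1: $\Lambda<L+1$.** Add one point of mass $c_1Z$ to the control set, for a small constant $c_1$. Let $\mathcal H$ contain all functions on these $O(\ln n)$ points. On the extra point, set $h_t=+1$ if the current margin is below $-1$, and $h_t=-1$ otherwise. Its margin lies in $[-2,0)$ after every round.

With probability at least $0.8$, the sample is regular and has at most $10c_1Zn$ copies of this point. By Lemma 3, their weight never exceeds $10c_1e^{2+T\kappa}$, which is at most $0.1$ by (9). So Lemma 7 applies in every round, and the error is at least $c_1Z\ge c_1e^{-L-1}$.

**Case 2: $\Lambda\ge L+1$.** Put $\eta=L/\Lambda$ and
$$\theta=\Lambda-L,\qquad b=\min\{\theta,L\},\qquad v=v_\eta=\frac{\theta\Lambda}{L},\qquad m=\frac{ne^{-L}}d.$$
Then $1\le b\le\theta\le v$ and $vb\ge\theta^2$. By (9), $T\kappa\le C\theta$.

We have $m\le M(v)$, with equality if $L>1$. Also $m\ge4K^2L$. This follows from Lemma 1(d) if $L>1$, and from $n/d$ being large if $L=1$.

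*Sparsities and biases.* Let $\lambda=\sqrt{v/m}$, $x_t=\alpha_t/\lambda$ and $\varphi_t=\ln(1+x_t)$. By Lemma 1(a), $\sum_t\varphi_t\ge m$, with equality if $L>1$.

If $x_t\le1$, let $p_t=1/16$. Otherwise let $p_t$ be the largest power of $2$ not exceeding $\varphi_t/(16x_t^2)$. Since $\lambda^2\ge1/n$, the $p_t$ take $O(\ln n)$ values, all at least $c/n$. Put
$$\tau_t=K\sqrt{b/m}\,\max\{1,x_t\},\qquad q=\Big\lfloor\frac{dm}{1000b}\Big\rfloor\ge20.$$
Then $\tau_t\le1/2$, because $m\ge4K^2b$ and $x_t\sqrt{b/m}=\alpha_t\sqrt{b/v}\le a$. We claim that
$$\sum_t\alpha_t^2p_t\le\theta,\qquad \sum_t\alpha_tp_t\tau_t\ge\frac{K\theta}{32},\qquad qp_t\tau_t^2\le K^2d\ln\frac1{p_t}.\tag{10}$$

For the first inequality, if $\theta\ge L$, then the sum is at most $3\Lambda/16\le\theta$. If $\theta<L$, then $L>1$ and $v\le2\theta$. In that case $x_t^2p_t\le\varphi_t/8$ bounds the sum by $\lambda^2m/8=v/8\le\theta$.

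For the second, each term is at least $K\lambda\sqrt{b/m}\,\varphi_t/32$. So the sum is at least $K\sqrt{vb}/32\ge K\theta/32$.

For the third, $qp_t\tau_t^2\le K^2d\max\{1,\varphi_t\}$, and $1/p_t\ge16\max\{1,x_t\}$.

*The instance.* Add to the control set a set $U$ of $\lceil2qe^b\rceil$ points, each of mass $b/(2n)$. Their total mass is $\mu\le0.0015\,e^{b-L}$, and $|U|\le n$. Apply Lemma 8, with $k=\lceil K^2d\rceil$, to each value taken by the $p_t$.

Let $\mathcal H$ consist of the functions that are arbitrary on the control set and equal $\pm(1-2\cdot\mathbf 1_A)$ on $U$, for some $A\in\bigcup_t\mathcal M_{p_t}$. On $U$ this is a union of $O(\ln n)$ classes of VC-dimension $O(d)$, and the control set has $O(\ln n)$ points. By Sauer's lemma, $\mathcal H$ has VC-dimension $O(d)$.

Each point of $U$ is missed by $S$ with probability at least $e^{-b}$, and these events are negatively correlated. By Chebyshev's inequality, at least $q$ points are missed with probability at least $0.9$. So with probability at least $0.7$, the sample is regular, has at most $10\mu n$ points in $U$, and misses a set $I\subseteq U$ of size $q$. Fix such a sample.

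*The baseline.* We keep the typical margin on $U$ just high enough that $U$ has small weight. Define
$$\omega_t=\Lambda_t+2t\kappa+4\sum_{r\le t}\alpha_r^2p_r,\qquad \beta_t=\max\{0,\ \omega_t-L+b\}.$$
Then $\beta_0=0$. By (4) and (9), $0\le\beta_t-\beta_{t-1}\le C\alpha_t^2\le\alpha_t/2$.

Starting from $g_0=0$, let $s_t=-1$ if $g_{t-1}-\alpha_t\ge\beta_t$, and $s_t=+1$ otherwise. Put $g_t=g_{t-1}+\alpha_ts_t(1-2p_t)$. By induction, $\beta_t\le g_t\le\beta_t+2a$. Together with (10), this gives
$$g_T\le\theta+b+2T\kappa+4\theta+2a\le C\theta,\tag{11}$$
where $C$ does not depend on $K$.

*The run.* By Lemma 8 and (10), we can choose independent random sets $A_t\in\mathcal M_{p_t}$ with
$$\mathbb P(z\in A_t)=\begin{cases}p_t(1+s_t\tau_t)&z\in I,\\ p_t&z\in U\setminus I.\end{cases}$$
Set $h_t=s_t(1-2\cdot\mathbf 1_{A_t})$ on $U$. For $z\in U\setminus I$, the inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
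$$\mathbb E\,e^{-\alpha_th_t(z)}\le\exp\big(-\alpha_ts_t(1-2p_t)+4\alpha_t^2p_t\big).$$
No sample point lies in $I$. Hence
$$Y_t=\frac1n\sum_{i:\,z_i\in U}\exp\Big(g_t-F_t(z_i)-4\sum_{r\le t}\alpha_r^2p_r\Big)$$
is a nonnegative supermartingale with $Y_0\le10\mu$. By the maximal inequality, with probability at least $3/4$,
$$\max_{0\le t\le T}Y_t\le40\mu.\tag{12}$$

For $z\in I$, (10) and (11) give
$$\mathbb EF_T(z)=g_T-2\sum_t\alpha_tp_t\tau_t\le(C-K/16)\theta,\qquad \operatorname{Var}F_T(z)\le6\theta\le6\theta^2.$$
Recall that $T\kappa\le C\theta$. For $K$ large, Chebyshev's inequality gives $\mathbb P(F_T(z)\ge-T\kappa)\le1/8$. So with probability at least $3/4$, we have $F_T<-T\kappa$ on at least half of $I$. Fix sets $A_t$ for which both this and (12) hold.

We now choose the values on the control set by Lemma 7. If the first $t\ge0$ rounds have been steered, then by Lemma 3,
$$D_{t+1}(U)\le\frac1n\sum_{i:\,z_i\in U}e^{\Lambda_t+2t\kappa-F_t(z_i)}=Y_te^{\omega_t-g_t}\le40\mu e^{L-b}\le0.1.$$
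So the next round can be steered too, and by induction all $T$ edges are as required. Finally, $\hat F_T\le F_T+T\kappa<0$ on at least half of $I$. Therefore
$$\mathcal L_P(H)\ge\frac q2\cdot\frac b{2n}\ge c\,\frac{dm}n=c\,e^{-L}.\qquad∎$$

## 7 Finite Hypothesis Classes

Define $M^{\rm fin}$ and $\mathcal E^{\rm fin}$ by replacing $\ln(1+x)$ with $\min\{1,x\}$ in (1). Lemma 1 holds for $M^{\rm fin}$ as well (see Appendix A).

**Theorem 9 (Finite classes).** Let $d\ge\ln n$ and $\ln|\mathcal H|\le d$. With probability at least $1-\delta$, every run of AdaBoost with edges at most $1/4$ satisfies
$$\mathcal L_P(H)\le C\Big(\mathcal E^{\rm fin}+\frac{d+\ln(1/\delta)}n\Big),$$
and $d/n=O(\mathcal E^{\rm fin})$. Conversely, Theorem 6 holds with $\mathcal E^{\rm fin}$ in place of $\mathcal E$, for a class with $\ln|\mathcal H|\le d$.

*Proof.* For the upper bound, all weights are at most $1$, and we may assume $m\le n$, since otherwise the bound is trivial. In Lemma 5, assume only that $m\ge\max\{M^{\rm fin}(v),v,1\}$. Take $G=\sum_t\lambda j_th_t$, rounding every weight.

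The rounding errors are bounded by $\lambda\le1$ and have total variance at most $\lambda^2\sum_t\min\{1,\alpha_t/\lambda\}\le v$. Hence $\mathbb Ee^{-G}\le e^{v-F}$ and $\mathbb E|G-F|\le\sqrt v$. The expected number of nonzero terms is at most $m$. For $v\ge1/801$, each takes $O(d+\ln n)=O(d)$ bits. So the conclusion of Lemma 5 holds.

Theorem 2 then follows for weights at most $1$, with $M^{\rm fin}_\alpha(\theta)+\theta$ in place of $M_\alpha(\theta)+R^2/\ell+\ell^4$. In the proof of Theorem 4, $\theta\le L\le3M^{\rm fin}(v_\eta)$ by Lemma 1(d). The same inequality gives $\mathcal E^{\rm fin}\ge\inf_{L>0}\{e^{-L}+dL/(3n)\}\ge d/(3n)$.

For the lower bound, take $\varphi_t=\min\{1,x_t\}$ in Section 6.3. The last inequality of (10) becomes $qp_t\tau_t^2\le K^2d$. Since $p_t\ge c/n$, the middle expression in (8) is then at least $e^{-O(d)}$. So $e^{O(d)}$ draws suffice for each family, and $\ln|\mathcal H|=O(d)$. The rest of the proof is unchanged. ∎

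Since $M^{\rm fin}\le T$, equal edges with $Z=\varepsilon_0$ give $\mathcal E^{\rm fin}=O(\varepsilon_0L_0)$, whereas $\mathcal E=\Theta(\varepsilon_0L_0\ln L_0)$. For AdaBoost stopped early, VC-dimension $d$ is therefore strictly worse than $\ln|\mathcal H|=d$.

## A Calculations for $M$ and $\mathcal E$

**Proof of Lemma 1.** Let $\varphi(x)$ be $\ln(1+x)$ or $\min\{1,x\}$. We use only that $\varphi$ is concave and nondecreasing, with $\frac12\min\{1,x\}\le\varphi(x)\le x$.

The ratio $m^{-1}\sum_t\varphi(\alpha_t\sqrt{m/v})$ decreases strictly and continuously from $\infty$ to $0$. This proves (a). It also shows that $M$ is well defined, nonincreasing in $v$ and nondecreasing in the weights.

Write $M=M(v)$. At the arguments $rM$ and $v/r$, the right side of (1) equals $\sum_t\varphi(r\alpha_t\sqrt{M/v})\le rM$. With (a), this gives $M(v/r)\le rM$, so $M$ is continuous. The identity in (b) is immediate.

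For (c), let $\lambda=\sqrt{v/M}$. The weights that are at most $\lambda$ sum to at most $2\lambda M=2\sqrt{vM}$. At most $2M$ weights exceed $\lambda$. Of these, the ones that are at most $1$ sum to at most $\sqrt{2MV}$ by Cauchy–Schwarz, and the others sum to at most $V$.

In (d) the last group is empty, and $V\le3\Lambda$. So $R^2\le10M(v+\Lambda)$, and $v_\eta+\Lambda=\Lambda/\eta$. The first inequality of (d) follows from $\Lambda\le aR/2$. The last follows from $M\le R\sqrt{M/v}$. ∎

From now on all edges are at most $1/4$. Then $\alpha_t\le1$, $\alpha_t=\Theta(\gamma_t)$ and $\Lambda/R=\Theta(\bar\gamma)$.

**Long runs.** With $L=\eta\Lambda$, Lemma 1(d) gives $\frac dnM(v_\eta)\ge c\varepsilon_0L$, and a matching upper bound for $\eta\le1/2$. Hence
$$\mathcal E\ge\inf_{L>0}\{e^{-L}+c\varepsilon_0L\}\ge c\min\big\{1,\ \varepsilon_0\max\{1,L_0\}\big\}.\tag{13}$$
If $L_0\ge2$ and $Z\le\varepsilon_0^2$, the choice $L=L_0$ attains this bound up to a constant.

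**Dropping the additive term.** If all edges are at most $\ell^{-3/2}$, then $\varepsilon_0\ge d\ell^3/n$. Considering $L\le\ell/2$ and $L>\ell/2$ in the infimum in (13) gives $\mathcal E\ge cd\ell^4/n$.

Suppose instead that $Z\le n^{-2}$. By Lemma 3, every training point has $F_T/R\ge(\Lambda-\ln n)/R\ge c\bar\gamma$. Theorem 1 of [10] states the following for a fixed $\gamma$. With probability at least $1-\delta$, every convex combination of hypotheses whose training margins all exceed $\gamma$ has error
$$O\Big(\frac{d\max\{1,\ln(n\gamma^2/d)\}}{n\gamma^2}+\frac{\ln(e/\delta)}n\Big).$$
Apply this with $\gamma=2^{-j}$ and failure probability $\delta2^{-j}$, for every $j\ge1$. By (13), the error of AdaBoost is $O(\mathcal E+\ln(1/\delta)/n)$.

**Equal edges.** Here $u=M(v_\eta)/T$ solves
$$\frac{(e^u-1)^2}{u}=\frac{T\alpha^2}{v_\eta}=\Theta\Big(\frac\eta{1-\eta}\Big).$$
So $u=\Theta(\ln\frac1{1-\eta})$, which proves (3).

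Suppose that $L_0\le\Lambda\le L_0+O(\ln L_0)$, and write $\theta=(1-\eta)\Lambda$. The expression in (3) is then of order
$$\varepsilon_0\Big(e^{\theta-(\Lambda-L_0)}+L_0\ln\frac\Lambda\theta\Big).$$
At $\theta=1$ it is $O(\varepsilon_0L_0\ln L_0)$. It is also $\Omega(\varepsilon_0L_0\ln L_0)$ for every $\theta$, by the first term if $\theta\ge\sqrt{L_0}$ and by the second otherwise. This range of $\Lambda$ includes $Z=\varepsilon_0$. When $d/\gamma^2$ is polylogarithmic in $n$, it also includes the first round with $Z<1/n$. In both cases doubling $T$ gives $Z\le\varepsilon_0^2$, and hence $\mathcal E=\Theta(\varepsilon_0L_0)$.
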